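# Bayesian Inconsistency under Misspecification: Exact Distribution-Dependent Risk Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald (2006) constructed a distribution, a countable set of classifiers and a prior for which Bayesian classification with a constant-noise likelihood is inconsistent. We show that the distribution need not be constructed. Let $P^*$ be *any* distribution on $[0,1]\times\{0,1\}$ whose design has a bounded density. Suppose that the best risk in the model is $\mu\in(0,1/2)$ and that the model lies at positive Kullback–Leibler divergence from $P^*$. We give explicit thresholds $\mu<V\le W$, depending on $P^*$ and $\mu$.

Every value in $(\mu,V)$ is the almost sure limit of the Bayesian classifier's risk for some set of classifiers and some prior, and no value above $V$ is. The largest possible almost sure limit superior is exactly $W$. When $\mu$ is the best risk of any classifier, *one* prior attains $W$ for all such $P^*$ at once. Under that prior, every nonconstant noise level with values in $(1/4,1/2)$, however close to constant, makes Bayes worse than random guessing infinitely often.

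Our priors on classifiers are specially constructed. The prior on the noise rate may be any density bounded away from zero and infinity.

## 1 Introduction

Grünwald and Langford (2004, 2007) and Grünwald (2006) showed that a misspecified posterior on a countable set of classifiers can permanently abandon the best classifier. If that classifier has risk $\mu$, the last of these papers announces limiting risks up to the binary entropy $H(\mu)$. Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026) have since found exact worst-case errors for related rules. In all of this work the true distribution is tailored to the counterexample. This leaves open which misspecified distributions are vulnerable, and by how much.

We answer both questions for designs with a bounded density and best risk in $(0,1/2)$. Every misspecified distribution is vulnerable to a suitable set of classifiers and prior, and we compute the damage for each distribution separately. There turn out to be two answers. The excess risk that can persist for all large samples tends to zero with the amount of misspecification. The excess risk that can recur infinitely often need not.

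Section 2 fixes the setting and defines the thresholds, and Section 3 builds the priors. The theorems are stated in Section 4 and proved in Section 5. Section 6 compares them with earlier work.

## 2 General Setting: Classification with a Constant Noise Rate

**Classification Models** A *kernel* is a conditional mass function $q(y|x)$, with $x\in[0,1]$ and $y\in\{0,1\}$. Flipping its label with probability $t\in[0,1/2]$ gives the kernel $q_t=t+(1-2t)q$. We have

$$q_t\ge(1-t)q,\qquad (q_t)_\theta=q_{t*\theta},\qquad t*\theta:=t+\theta-2t\theta\in[\max(t,\theta),\,t+\theta].\tag{1}$$

For a measurable classifier $c$, the kernel $p_{c,\theta}$ gives probability $1-\theta$ to the label $c(x)$. As in Grünwald (2006), the model is
$$\mathcal M=\{p_{c,\theta}:c\in\mathcal C,\ 0<\theta<1/2\},\qquad \mathcal C\text{ countable}.$$
The prior $\Pi$ is the product of a mass function $\pi>0$ on $\mathcal C$ and a density $w$ for $\theta$. Throughout, $w$ is arbitrary subject to $0<w_-\le w\le w_+<\infty$.

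**Underlying Distributions** The sample $S^{(m)}=((X_i,Y_i))_{i\le m}$ is i.i.d. from $P^*$, which has conditional mass function $p^*$. We always assume that $X$ has a Lebesgue density bounded by some $K<\infty$, which may depend on $P^*$. Let $c^*$ be an optimal classifier for $P^*$. The *noise level* is
$$\nu(x)=P^*(Y\ne c^*(x)\mid X=x)\le 1/2,$$
and $R^*=E\nu$ is the risk of $c^*$. "Nonconstant" means not almost surely constant.

Logarithms are binary, and $\mathrm{kl}$ is the divergence between Bernoulli laws. Inside an expectation, $q$ abbreviates $q(Y|X)$ at a fresh example. Put
$$L(q)=E[-\log q],\qquad D(p^*\|q)=L(q)-EH(\nu),\qquad G(q)=E[1-q].$$
The decision $\delta_q(x)$ is $1$ if $q(1|x)\ge1/2$ and $0$ otherwise. We write $R(c)=P^*(c(X)\ne Y)$ and $R(q)=R(\delta_q)$.

The Bayesian predictive kernel $p_m$ is the posterior mean of $p_{c,\theta}$ given $S^{(m)}$. The *Bayesian classifier* is $\delta_{p_m}$.

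Let $\mu=\inf_{c\in\mathcal C}R(c)$, assumed to lie in $(0,1/2)$. We have $L(p_{c,\theta})=H(R(c))+\mathrm{kl}(R(c)\|\theta)$, and this is at least $1$ if $R(c)\ge1/2$. So the amount of misspecification is
$$\Delta:=\inf_{p\in\mathcal M}D(p^*\|p)=H(\mu)-EH(\nu).$$
By Jensen's inequality, $\Delta>0$ unless $\mu=R^*$ and $\nu$ is constant.

**Two Thresholds** For $d\ge0$ define
$$V(d)=R^*+\sup\big\{E[(1-2\nu)s]:\ 0\le s\le1,\ E[s(1-H(\nu))]\le d\big\},$$
$$W(d)=R^*+\sup\big\{E[2(1-2\nu)u]:\ \nu\le u\le\tfrac12,\ E\,\mathrm{kl}(\nu\|u)\le d\big\},$$
where $s$ and $u$ range over measurable functions of $X$. Both are concave maximization problems with a single budget constraint. The thresholds are $V=V(\Delta)$ and $W=W(\Delta)$.

Pinsker's inequality with Cauchy–Schwarz, and the choice $u=\nu$, give respectively

$$V\le R^*+\sqrt{2\Delta\ln2},\qquad W\ge E[3\nu-4\nu^2].\tag{2}$$

## 3 Specific Setting: Classifiers that Simulate Kernels

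**The Model** Partition $[0,1]$ into finitely many *cells*, and split each cell into $J$ numbered *pieces*. Suppose $q(1|\cdot)$ is constant on each cell and is a multiple of $1/J$.

The *simulator* of $q$ is the following random classifier $c$. In each cell it equals $1$ on $Jq(1|x)$ cyclically consecutive pieces and $0$ on the others. The starting piece is uniform, independently across cells. Write $q(S^{(m)})=\prod_{i\le m}q(Y_i|X_i)$. If the cell of $x$ contains no sample point, then

$$E_c\big[p_{c,\theta}(S^{(m)})\,p_{c,\theta}(y|x)\big]=E_c\big[p_{c,\theta}(S^{(m)})\big]\,q_\theta(y|x).\tag{3}$$

In particular, $E_c[p_{c,\theta}(S^{(m)})]=q_\theta(S^{(m)})$ when the sample points lie in distinct cells.

Our priors are mixtures of simulators and individual classifiers. If a classifier occurs more than once, its masses are added. A *dyadic function* is a function with dyadic rational values that is constant on the dyadic intervals of some length $2^{-n}$.

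**The Prior $\pi^\star$** A *pattern* $\sigma=(b,s,\varepsilon)$ consists of a dyadic classifier $b$, a dyadic function $s$ with values in $(0,1)$, and a dyadic rational $\varepsilon\in(0,1/4)$. For $a$ with values in $[0,1]$, let $q[a]$ give probability $\varepsilon+a/2$ to the label $1-b(x)$. Its values lie in $[\varepsilon,1-\varepsilon]$. Put $\bar q=q[s]$.

List the patterns as $\sigma_1,\sigma_2,\dots$, each infinitely often. Let $e_0,e_1,\dots$ be any classifiers that we wish the model to contain. Set $M_0=0$ and build *block* $k\ge1$ from $\sigma_k$ as follows.

1. Put $\pi_k=2^{-k-2-M_{k-1}}$. Let $\mathcal C_k$ be the finite set consisting of $e_0,\dots,e_k$ and the classifiers of earlier blocks.
2. Choose an integer $m_k>M_{k-1}$ with $m_k\ge k\log(|\mathcal C_k|/\pi_k)$. Put $N_k=2^{m_k^2}$ and $M_k=2m_k^3$.
3. Choose $n_k\ge k$ such that $b$ and $s$ are constant on the dyadic intervals of length $2^{-n_k}$. Using disjoint groups of later binary digits, choose $\{0,1\}$-valued dyadic functions $a_1,\dots,a_{N_k}$ that are independent with mean $s$ under the uniform law on each such interval. Put $q_j=q[a_j]$.
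4. Take as cells the dyadic intervals of a length $2^{-\ell_k}\le\min(2^{-n_k},2^{-k}M_k^{-2})$ on which all $a_j$ are constant. Take equal subintervals as pieces. Give the simulator of each $q_j$ mass $\pi_k/N_k$.

Finally, give $e_k$ mass $\pi_k$ for $k\ge1$. Give $e_0$ the remainder, which is at least $1/2$.

**The Prior $\pi^\circ$** List the dyadic kernels with values in $(0,1)$ as $q^{(1)},q^{(2)},\dots$. For every $n\ge1$ such that $q^{(i)}$ is constant on the dyadic intervals of length $2^{-n}$, form its simulator with these cells and equal pieces. Spread mass $1/2$ over these simulators in proportion to $2^{-i}n^{-2}$, and put the other half on $e_0,e_1,\dots$ in any way.

**The True Distribution** Neither $\pi^\star$ nor $\pi^\circ$ depends on $P^*$ or on $w$. We place no conditions on $P^*$ beyond those of Section 2 and of the theorems.

## 4 Results

**Classification Loss** The first theorem gives inconsistency at all large sample sizes for any prescribed misspecified distribution.

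**Theorem 1.** *Fix $P^*$ and a classifier $c_0$ with $\mu=R(c_0)\in(0,1/2)$ and $\Delta=H(\mu)-EH(\nu)>0$. Then $\mu<V\le W$. For every $r\in[R^*,V)$ there are a countable $\mathcal C\ni c_0$, a prior with $\pi(c_0)=1/2$, and $\rho>\mu$, such that every other classifier in $\mathcal C$ has risk at least $\rho$ and, almost surely:*

*(a) $R(p_m)\to r$;*

*(b) for every finite $d$, the posterior probability that $c=c_0$ or $D(p^*\|p_{c,\theta})\le d$ is exponentially small in $m$.*

Along a subsequence the risk can be driven up to $W$, and the prior that does so need not know the distribution.

**Theorem 2.** *(a) Under $\pi^\star$, for every $P^*$ with nonconstant noise level, we have $\mu=R^*$ and*
$$\limsup_{m\to\infty}R(p_m)=W\quad\text{almost surely.}$$

*(b) For $P^*$ and $c_0$ as in Theorem 1, there are a countable $\mathcal C\ni c_0$, a prior with $\pi(c_0)\ge1/2$, and $\rho>\mu$, such that every other classifier has risk at least $\rho$ and $\limsup_mR(p_m)=W$ almost surely.*

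Neither threshold can be exceeded.

**Theorem 3.** *For every $P^*$, $\mathcal C$ and $\pi$ with $\mu\in(0,1/2)$ and $\Delta>0$, almost surely:*

*(a) $\limsup_m\frac1m\sum_{i<m}R(p_i)\le V$;*

*(b) every weak limit point $q(1|\cdot)$ of $p_m(1|\cdot)$ in $L^2(P^*_X)$ satisfies $D(p^*\|q)\le\Delta$;*

*(c) $\limsup_mR(p_m)\le W$.*

Since $3\nu-4\nu^2>1/2$ for $\nu\in(1/4,1/2)$, Theorem 2(a) and (2) give the following.

**Corollary.** *Under $\pi^\star$, for every $P^*$ whose noise level is nonconstant and takes values in $(1/4,1/2)$, almost surely $R(p_m)>1/2$ for infinitely many $m$.*

We give three examples.

- If $\nu\equiv0$, then $V=H(\mu)$. Theorem 1 then recovers the whole range of limits announced by Grünwald (2006).
- Let a fraction $\gamma\in(2\mu,H(\mu)]$ of the examples be hard, with noise level $\mu/\gamma$, and let the rest be noise-free. Take $c_0=c^*$. The optimal $s$ covers the hard examples first, and $V=H(\mu)-\mu$. At $\mu=1/3$ this is about $0.585$. So Bayes can stay worse than guessing even when half the prior mass is on the truly optimal classifier.
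- Let $\nu=3/8\pm h$, each with probability $1/2$, and let $\mu=3/8$. As $h\downarrow0$, both $\Delta$ and $V-\mu$ tend to zero. Yet $W\ge9/16-4h^2$.

**KL-divergence** Theorem 1(b) says that the posterior moves to infinitely bad approximations of $P^*$. If we ask only that it stay away from the best approximations, one prior works for every distribution at all large sample sizes.

**Theorem 4.** *Under $\pi^\circ$, for every $P^*$ with nonconstant noise level, we have $\mu=R^*$, and there is $\zeta>0$ such that almost surely the posterior probability of $\{p\in\mathcal M:D(p^*\|p)\le\Delta+\zeta\}$ is exponentially small in $m$.*

## 5 Proofs

### 5.1 Tools

Write $Z_m(B)=\int_Bp(S^{(m)})\,d\Pi(p)$ and $Z_m=Z_m(\mathcal M)$. Let $h(x,y)>0$, and let $B_m$ be nonrandom sets on which $E[p\,h]\le\chi_m$. Fubini's theorem, Markov's inequality and Borel–Cantelli give, almost surely for large $m$,

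$$Z_m(B_m)\prod_{i\le m}h(X_i,Y_i)\le m^2\chi_m^{\,m}.\tag{4}$$

Suppose $|f|\le1$ integrates to zero on every dyadic interval of length $2^{-n}$. Let $h$ be integrable, and let $h_n$ be its average over these intervals. Then

$$\Big|\int fh\Big|\le\|h-h_n\|_1\to0\qquad(n\to\infty).\tag{5}$$

We also use Lyapunov's convexity theorem in the following form (Dvoretzky, Wald and Wolfowitz 1951). For a finite nonatomic measure, finitely many integrable $f_i$, and measurable $0\le s\le1$, there is a set $A$ with $\int_Af_i=\int sf_i$ for all $i$.

Call a kernel $q$ *tempting* if it is bounded away from zero and

$$L(q)<H(\mu),\qquad G(q)>\mu,\qquad E[1/q]<2.\tag{6}$$

The last condition says that extra label noise worsens the fit of $q$. It is what drives the posterior of $\theta$ to zero.

For $\nu\le u\le1/2$, let $q^u$ give probability $u(x)$ to the label $1-c^*(x)$. Then
$$D(p^*\|q^u)=E\,\mathrm{kl}(\nu\|u),\qquad G(q^u)=R^*+E[(1-2\nu)u]\ge Eu.$$

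**Lemma 1.** *Let $\Delta>0$ and $\nu\le u\le1/2$.*

*(a) If $E\,\mathrm{kl}(\nu\|u)=\Delta$, then $Eu>\mu$.*

*(b) If $E\,\mathrm{kl}(\nu\|u)<\Delta$ and $G(q^u)>\mu$, then $(q^u)_t$ is tempting for all small $t>0$.*

*Proof.* (a) Since $\nu\le u\le1/2$,
$$H(\mu)=L(q^u)\le EH(u)\le H(Eu).$$
So $Eu\ge\mu$. If $Eu=\mu$, both inequalities are equalities. The second forces $u=\mu$ almost surely, and then the first forces $\nu=u$. This contradicts $\Delta>0$.

(b) The first two conditions in (6) follow from (1) and continuity. We have $(q^u)_t=q^v$ with $v=t+(1-2t)u$, and
$$E[1/q^v]-2=-E\,\frac{(v-\nu)(1-2v)}{v(1-v)}.$$
The fraction is nonnegative, and it is positive where $u<1/2$. That event has positive probability because $L(q^u)<1$. ∎

### 5.2 Proof of Theorem 1

**Step 1: a tempting kernel with risk $r$.** Since $E[1-H(\nu)]>\Delta$, any $s$ that is feasible for $V$ can be increased until its constraint holds with equality. By Lyapunov's theorem we may then replace it by an indicator $1_A$.

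Put $u=1/2$ on $A$ and $u=\nu$ elsewhere. Then $E\,\mathrm{kl}(\nu\|u)=\Delta$. Lemma 1(a) gives $G(q^u)>\mu$ and
$$\mu<Eu\le R^*+E[(1-2\nu)1_A]\le R^*+E[2(1-2\nu)u].$$
Hence $\mu<V\le W$.

Choose such an $A$ with $R^*+E[(1-2\nu)1_A]>r$. Remove from $A$ a subset of $\{\nu<1/2\}$ of small positive probability, and redefine $u$ accordingly. This preserves the last inequality and $G(q^u)>\mu$, and it makes $E\,\mathrm{kl}(\nu\|u)<\Delta$. Choose $A'\subset A$ with $R^*+E[(1-2\nu)1_{A'}]=r$.

By Lemma 1(b), some $q^v=(q^u)_t$ is tempting, with $v=1/2$ on $A$ and $v\le1/2$ everywhere. Round $v$ to a fine rational grid, strictly upwards on $A'$ and strictly downwards elsewhere. The resulting kernel $q$ is still tempting. It takes finitely many rational values, none equal to $1/2$, and $R(q)=r$. Put $\kappa=2-E[1/q]>0$.

**Step 2: the prior.** Let $t_n=1/(n+n_0)$, with the integer $n_0\ge2$ so large that $\rho:=\inf_{n\ge1}G(q_{t_n})>\mu$.

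At *level* $n$, choose cells of probability at most $2^{-n}$ on which $q(1|\cdot)$ is constant. Split each cell into as many pieces as a common denominator of the values of $q_{t_n}$. By Lyapunov's theorem, we can do this so that the pieces of a cell have equal measure under $P^*(X\in\cdot,Y=y)$ for both $y$. Give $c_0$ mass $1/2$, and give the level-$n$ simulator of $q_{t_n}$ mass $1/(2n(n+1))$.

For every classifier $c$ of level $n$, the equal splitting gives

$$R(c)=G(q_{t_n})\ge\rho,\qquad E[p_{c,\theta}/q]=E[q_{t_n*\theta}/q]=1-\kappa\,(t_n*\theta).\tag{7}$$

**Step 3: the posterior.** Almost surely, for large $m$, the first $m$ points lie in distinct cells of level $m$, because this fails with probability at most $m^22^{-m}$. Keep only level $m$ and $\theta\le1/m$. By (1) and (3),
$$Z_m\ge\frac{w_-\,(1-2/m)^m}{2m^2(m+1)}\,q(S^{(m)})\ge m^{-4}q(S^{(m)})$$
for large $m$. Now apply (4) with $h=1/q$ and use (7). For any nonrandom sequence $t=t(m)\in(0,1/2)$, almost surely for large $m$,

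$$\Pi\big(c\ne c_0,\ t_n*\theta\ge t\ \big|\ S^{(m)}\big)\le m^6e^{-\kappa tm}.\tag{8}$$

By the strong law, $\sup_\theta p_{c_0,\theta}(S^{(m)})=2^{-mH(\mu)+o(m)}$ and $q(S^{(m)})=2^{-mL(q)+o(m)}$. So $c_0$ has exponentially small posterior probability. Since $L(p_{c,\theta})\ge\mu\log(1/\theta)$, a bound on $D(p^*\|p_{c,\theta})$ keeps $\theta$ away from zero. Thus (8) with constant $t$ proves (b).

For (a), take $t=m^{-1/2}$ in (8). The posterior concentrates on pairs $(n,\theta)$ with $t_n*\theta<m^{-1/2}$, and hence on levels $n>\sqrt m-n_0$. Let $O_m$ be the union of the cells of these levels that contain a sample point. Its probability is at most $m2^{n_0+1-\sqrt m}$, which tends to zero.

By (3), outside $O_m$ the kernel $p_m$ is, up to mass $o(1)$, a mixture of kernels $q_t$ with $t<m^{-1/2}$. The values of $q$ are bounded away from $1/2$, so eventually $\delta_{p_m}=\delta_q$ outside $O_m$. Therefore $R(p_m)\to r$. ∎

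### 5.3 Proof of Theorem 3

Restrict the prior to one nearly optimal classifier and a short interval of $\theta$ near $\mu$. The strong law gives

$$Z_m\ge2^{-mH(\mu)-o(m)}\quad\text{almost surely.}\tag{9}$$

(a) Let $q$ be any kernel and $s=1\{\delta_q\ne c^*\}$. Where $s=1$, the conditional divergence of $q$ from $p^*$ is at least $\mathrm{kl}(\nu\|1/2)=1-H(\nu)$. Also $R(q)=R^*+E[(1-2\nu)s]$. Hence $R(q)\le V(D(p^*\|q))$ whenever the divergence is finite.

Fix $t\in(0,1/2)$. The kernel $(p_i)_t$ makes the same decisions as $p_i$, and its log loss is bounded. By (1), its total log loss over the first $m$ predictions is at most $-\log Z_m-m\log(1-t)$. The strong law for bounded martingale differences and (9) give
$$\limsup_m\frac1m\sum_{i<m}D(p^*\|(p_i)_t)\le\Delta-\log(1-t).$$
The function $V(\cdot)$ is nondecreasing and concave, and so it is continuous at $\Delta>0$. Apply Jensen's inequality and let $t\downarrow0$.

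(b) Fix a dyadic kernel $f$ with values in $(0,1)$, and let $\epsilon>0$. By (4) with $h=1/f$, the strong law and (9), the posterior probability of
$$\{p:E[p/f]\le2^{L(f)-H(\mu)-\epsilon}\}$$
tends to zero. Since $p_m$ is the posterior mean, it follows that $\liminf_mE[p_m/f]\ge2^{L(f)-H(\mu)}$. Almost surely this holds for all of the countably many such $f$.

The map $p\mapsto E[p/f]$ is weakly continuous. So every weak limit point $q$ satisfies $E[q/f]\ge2^{L(f)-H(\mu)}$. By approximation, this extends to all kernels $f$ bounded away from zero. Taking $f=q_t$ and using (1) gives $L(q_t)\le H(\mu)-\log(1-t)$. Fatou's lemma yields $L(q)\le H(\mu)$.

(c) Put $s_m=1\{\delta_{p_m}\ne c^*\}$ and $u_m(x)=p_m(1-c^*(x)|x)$. Then $s_m\le\min(1,2u_m)$. Take a subsequence along which $R(p_m)$ tends to its limit superior and $s_m,u_m$ converge weakly, to $\bar s,\bar u$ say.

Then $\bar s\le\min(1,2\bar u)$, and $E\,\mathrm{kl}(\nu\|\bar u)\le\Delta$ by (b). Let $u$ be $\bar u$ clipped to $[\nu,1/2]$. This $u$ is feasible for $W$, and $\bar s\le2u$. Hence
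$$\limsup_mR(p_m)=R^*+E[(1-2\nu)\bar s]\le W.\qquad∎$$

### 5.4 Proof of Theorem 2

The idea is as follows. At first a block predicts like its average $\bar q$, and so it gains on the best classifier. Eventually one of its kernels $q_j$ takes over. That kernel makes a different decision from $\bar q$: it reverses $b$ on a fraction $s$ of the inputs.

Fix $P^*$ and a pattern $\sigma$. Given $(X,Y)$, let $U,U'$ be independent Bernoulli variables with mean $s(X)$. Let $k\to\infty$ through indices with $\sigma_k=\sigma$. By (5), for every fixed bounded measurable $\phi$,

$$E\phi(X,Y,a_j(X),a_{j'}(X))\to E\phi(X,Y,U,U')\quad\text{uniformly in }j\ne j'.\tag{10}$$

Likewise, the risks of the classifiers in block $k$ tend uniformly to $G(\bar q)$. The risks $R(q_j)$ tend uniformly to
$$r_\sigma:=E\big[(1-s)1\{Y\ne b(X)\}+s\,1\{Y=b(X)\}\big].$$

**Lemma 2.** *Consider the block construction of Section 3, applied to any list of patterns in which $\sigma$ occurs infinitely often. Suppose that all its classifiers have risk at least $\mu\in(0,1/2)$, and that $\bar q$ satisfies (6). Then $\limsup_mR(p_m)\ge r_\sigma$ almost surely.*

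*Proof.* Only indices with $\sigma_k=\sigma$ are considered below. Write $N=N_k$, $\bar L=L(\bar q)$ and $2\kappa=2-E[1/\bar q]>0$. Define
$$\Lambda_j(m)=q_j(S^{(m)}),\qquad \Lambda(m)=\frac1N\sum_j\Lambda_j(m),\qquad \omega_j(m)=\frac{\Lambda_j(m)}{N\Lambda(m)},\qquad f_m=\sum_j\omega_j(m)q_j.$$
Thus $\Lambda(m+1)=\Lambda(m)f_m(Y_{m+1}|X_{m+1})$. Also put
$$I_j(m)=\int(q_j)_\theta(S^{(m)})\,w(\theta)\,d\theta,\qquad g_j=1/q_j-2,$$
so that $(q_j)_\theta=q_j(1+\theta g_j)$.

Call $j$ *regular* at time $m$ if $\sum_{i\le m}g_j(X_i,Y_i)\le-\kappa m$. For regular $j$,

$$I_j(m)\le\Lambda_j(m)\int e^{-\kappa m\theta}w(\theta)\,d\theta\le\frac{w_+}{\kappa m}\Lambda_j(m).\tag{11}$$

**Step 1: typical behaviour.** There is $\gamma>0$ such that, almost surely, the following hold for all large $k$ and all $m\in[m_k,M_k]$.

(i) The points $X_1,\dots,X_{M_k}$ lie in distinct cells of block $k$.

(ii) The prior outside block $k$ contributes at most $2^{-m(\bar L+4\gamma)}$ to $Z_m$.

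(iii) $N^{-1}\sum_{j\text{ not regular}}I_j(m)\le2^{-m(\bar L+4\gamma)}$.

(iv) At $m=m_k^3$, $\max_j\Lambda_j(m)\le2^{-m(\bar L+4\gamma)}$.

(v) $-\log\Lambda(m)\le\sum_{i<m}L(f_i)+\gamma m$.

Each follows from Borel–Cantelli, and each holds for all sufficiently small $\gamma$. We check them in turn.

Statement (i) fails with probability at most $KM_k^22^{-\ell_k}\le K2^{-k}$.

For (ii), choose $\zeta\in(0,\mu)$ with $H(\mu-\zeta)>\bar L$. By Hoeffding's inequality, the probability that some $c\in\mathcal C_k$ has empirical risk below $\mu-\zeta$ at some time $m\ge m_k$ is $O(2^{m_k/k}e^{-2\zeta^2m_k})$. This is summable in $k$. Outside this event, these classifiers have likelihood at most $2^{-mH(\mu-\zeta)}$ for every $\theta<1/2$. The remaining prior mass outside block $k$ is at most $2^{-M_k}\le2^{-m}$.

For (iii), let $\lambda>0$ and write
$$E\Big[\frac{(q_j)_\theta}{\bar q}\,e^{\lambda(g_j+\kappa)}\Big]=\varphi_j(\lambda)+\theta\psi_j(\lambda),$$
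where
$$\varphi_j(\lambda)=E\Big[\frac{q_j}{\bar q}\,e^{\lambda(g_j+\kappa)}\Big],\qquad \psi_j(\lambda)=E\Big[\frac{q_j}{\bar q}\,g_j\,e^{\lambda(g_j+\kappa)}\Big].$$
By (10), these converge uniformly in $j$ to the functions $\varphi(\lambda)$ and $\psi(\lambda)$ obtained by replacing $q_j$ with $q[U]$. The conditional mean of $q[U]$ given $(X,Y)$ is $\bar q$. Therefore
$$\varphi(0)=1,\qquad \varphi'(0)=-\kappa,\qquad \psi(0)=-2\kappa.$$

Fix a small $\lambda$ with $\varphi(\lambda)<1$ and $\psi(\lambda)<0$. There is then $\chi<1$ such that $\varphi_j(\lambda)+\theta\psi_j(\lambda)\le\chi$ for all large $k$, all $j$ and all $\theta$. The indicator that $j$ is not regular is at most $\exp(\lambda\sum_{i\le m}(g_j(X_i,Y_i)+\kappa))$. So the left side of (iii), divided by $\bar q(S^{(m)})$, has expectation at most $\chi^m$. Markov's inequality and $\bar q(S^{(m)})=2^{-m\bar L+o(m)}$ give (iii).

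For (iv), (10) shows that $L(q_j)\to E[-\log q[U]]$ uniformly in $j$. This limit exceeds $\bar L$ by the strict form of Jensen's inequality. By Hoeffding's inequality, (iv) fails with probability at most $2^{m_k^2}e^{-\Omega(m_k^3)}$.

Statement (v) is Azuma's inequality, since $f_i\ge\varepsilon$.

**Step 2: a leader emerges.** The functions $(q_j-\bar q)(1|\cdot)$ are orthogonal under Lebesgue measure and have norm at most $1$. So if $\max_j\omega_j(m)<\xi$, then
$$E|f_m-\bar q|\le K\Big(\sum_j\omega_j(m)^2\Big)^{1/2}\le K\sqrt\xi.$$
Fix $\xi\in(0,1)$ with $K\sqrt\xi/(\varepsilon\ln2)\le\gamma$. Then $\max_j\omega_j(m)<\xi$ implies $L(f_m)\le\bar L+\gamma$.

Let $\tau$ be the smaller of $m_k^3$ and the first time at which $\max_j\omega_j\ge\xi$. Since $\omega_j(m)\le\varepsilon^{-m}/N$, we have $\tau>m_k$ for all large $k$, whatever the data. By (v),

$$\Lambda(\tau)\ge2^{-\tau(\bar L+2\gamma)}.\tag{12}$$

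Together with (iv), this rules out $\tau=m_k^3$. Let $j^*$ be the first maximizer of $\omega_j(\tau)$. We conclude that, almost surely, $\omega_{j^*}(\tau)\ge\xi$ for all large $k$.

**Step 3: infinitely often the leader dominates.** Put
$$\Omega_j=\{(x,y):a_j(x)=1\{y\ne b(x)\}\}.$$
On $\Omega_j$ we have $q_{j'}/q_j\le1-\frac12\,1\{a_{j'}\ne a_j\}$. By (10), $P^*(\Omega_j\cap\{a_{j'}\ne a_j\})$ tends to $E[s(1-s)]>0$. So there is $\alpha\in(0,1)$ such that, for large $k$ and all $j'\ne j$,
$$P^*(\Omega_j)\ge\alpha,\qquad E[q_{j'}/q_j\mid\Omega_j]\le1-\alpha/2.$$

Put $\xi'=\min\{1,\varepsilon\kappa w_-/(16w_+)\}$, and fix an integer $T$ with $(1-\alpha/2)^T\le\xi\xi'/2$. Condition on the data up to time $\tau$, and suppose that $\omega_{j^*}(\tau)\ge\xi$. With probability at least $\alpha^T$, the next $T$ examples all fall in $\Omega_{j^*}$. Given that they do, Markov's inequality shows that, with probability at least $1/2$,

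$$\sum_{j\ne j^*}\Lambda_j(\tau+T)\le\xi'\,\Lambda_{j^*}(\tau+T).\tag{13}$$

Let $\mathcal E_k$ be the event that (13) holds or $\omega_{j^*}(\tau)<\xi$. For large $k$ we have $M_{k-1}<\tau$ and $\tau+T\le M_k$. So $\mathcal E_k$ is determined by $S^{(M_k)}$, and its conditional probability given $S^{(M_{k-1})}$ is at least $\alpha^T/2$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal E_k$ occur almost surely. By Step 2, (13) then holds for infinitely many $k$.

**Step 4: the vote.** Take a large such $k$ and put $m=\tau+T$. Let $x$ lie in a cell of block $k$ that contains no sample point. By (i) and (3), the simulator of $q_j$ contributes
$$\frac{\pi_k}N\Big(q_j(1|x)-\frac12\Big)\int(1-2\theta)\,(q_j)_\theta(S^{(m)})\,w(\theta)\,d\theta$$
to $Z_m\cdot(p_m(1|x)-\frac12)$.

For $j=j^*$, use $|q_j(1|x)-\frac12|\ge\varepsilon$, restrict to $\theta\le1/m$, and apply (1). The contribution has absolute value at least
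$$\Xi:=\frac{\pi_k}{N}\cdot\frac{\varepsilon w_-}{8m}\,\Lambda_{j^*}(m).$$
By (11) and (13), the regular $j\ne j^*$ together contribute at most $\Xi/2$ in absolute value. By (ii) and (iii), everything else contributes at most $2\cdot2^{-m(\bar L+4\gamma)}$.

On the other hand, (12) and (13) give
$$\Lambda_{j^*}(m)/N\ge\Lambda(m)/2\ge\tfrac12\,\varepsilon^T2^{-m(\bar L+2\gamma)}.$$
Also $\pi_k\ge2^{-m/k}$. Hence $\Xi\ge2^{-m(\bar L+3\gamma)}$ for large $k$. The term of $j^*$ therefore determines the sign, and $\delta_{p_m}(x)=\delta_{q_{j^*}}(x)$.

The cells containing sample points have total probability at most $KM_k2^{-\ell_k}\to0$. So $R(p_m)\to r_\sigma$ along these times. ∎

**Completion of the proof.** We first show that, when $\Delta>0$, there are patterns with tempting $\bar q$ for which $(r_\sigma,G(\bar q))$ is arbitrarily close to $(W,(W+R^*)/2)$.

By definition, $(W+R^*)/2$ is the supremum of $G(q^u)$ over feasible $u$. It exceeds $\mu$, by Step 1 of Section 5.2. Take a nearly optimal $u$ and move it slightly towards $\nu$. By convexity, $E\,\mathrm{kl}(\nu\|u)<\Delta$. Lemma 1(b) now gives a tempting $q^v$, with $t\le v\le1/2$ for some $t>0$, for which $G(q^v)$ is close to $(W+R^*)/2$.

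Choose patterns with $b\to c^*$ and $s\to2v$ in probability, with $s\ge t$, and with $\varepsilon\to0$. Then $\bar q\to q^v$ in probability, and $\bar q$ stays bounded away from zero. So $\bar q$ is eventually tempting, $G(\bar q)\to G(q^v)$, and
$$r_\sigma\to R^*+E[2v(1-2\nu)]=2G(q^v)-R^*.$$
This proves the claim.

(a) A nonconstant noise level has $R^*\in(0,1/2)$. Patterns with $b$ close to $c^*$ and with $s,\varepsilon$ small have $G(\bar q)$ close to $R^*$. Hence $\mu=R^*$ and $\Delta>0$. Lemma 2, applied to countably many patterns, gives $\limsup_mR(p_m)\ge W$ almost surely. Theorem 3(c) gives equality.

(b) Fix $\rho\in(\mu,(W+R^*)/2)$. List only the patterns with $G(\bar q)>\rho$, each infinitely often, and take every $e_k$ to be $c_0$. By (5), we can choose each $n_k$ so large that all classifiers in block $k$ have risk at least $\rho$. Conclude as in (a). ∎

### 5.5 Proof of Theorem 4

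By (5), the risks in fine simulators of $q^{(i)}$ approach $G(q^{(i)})$. Hence $\mu=R^*$.

Almost surely, for large $m$, the first $m$ points lie in distinct dyadic intervals of length $2^{-m}$. As in Section 5.2, for each $i$ we then have $Z_m\ge m^{-4}q^{(i)}(S^{(m)})$ eventually. Since $\inf_iL(q^{(i)})=L(p^*)$, it follows that $Z_m\ge2^{-mL(p^*)-o(m)}$.

Let $g>G(p^*)$ and $B=\{p:G(p)\ge g\}$, and take $h=1/p^*+\lambda$ with $\lambda>0$. On $B$ we have $E[ph]\le1+\lambda(1-g)$. By (4) and the strong law,
$$\limsup_m\frac1m\log\Pi(B\mid S^{(m)})\le\log(1+\lambda(1-g))-E\log(1+\lambda p^*).$$
The right side vanishes at $\lambda=0$, where its derivative is $(G(p^*)-g)/\ln2<0$. So $B$ has exponentially small posterior probability.

Finally, $D(p^*\|p_{c,\theta})\to\Delta$ forces $R(c)\to\mu$ and $\theta\to\mu$. Then
$$G(p_{c,\theta})=R(c)*\theta\to2\mu(1-\mu)=G(p^*)+2\,\mathrm{Var}(\nu).$$
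With $g=G(p^*)+\mathrm{Var}(\nu)$, the set in the theorem lies in $B$ for small $\zeta$. ∎

## 6 Relevance and Related Work

**Theoretical Interest** Grünwald and Langford (2004) obtained limiting risks up to $H(\mu)/2$ and a time-averaged upper bound of $H(\mu)$. Grünwald (2006) announced limits up to $H(\mu)$, together with divergence of the posterior in the KL sense. Theorem 1 gives both kinds of inconsistency for each misspecified distribution in our setting. Theorem 3(a) refines the log-loss argument behind the upper bound, and it shows that the range in Theorem 1 is exact apart from its endpoint. Our use of $w$ in Theorem 1 requires only that $(0,1/m)$ have at least polynomially small mass. That theorem therefore also holds for suitable discrete priors on $\theta$, which make $\mathcal M$ countable.

Zhu and Srebro (2025) showed that the worst-case limiting error of two-part MDL is $1-2^{-H(\mu)}$, and they treated all penalty strengths. Zhu, Ohannessian and Srebro (2026) extended this to randomized PAC-Bayes rules, with lower bounds that also cover the full posterior. These results maximize over the distribution, and they concern a selected or sampled classifier. Ours hold for each distribution separately and concern the predictive decision itself. To our knowledge, the thresholds $V$ and $W$, the single prior of Theorem 2(a), and the failure of $W-\mu$ to vanish with $\Delta$ are new.

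Several ingredients have earlier sources. Simulators adapt the oscillating densities of Barron, Schervish and Wasserman (1999). The bound (4) and the proof of Theorem 4 follow the approach of Schwartz (1965); see Kleijn and van der Vaart (2006) for the misspecified case. Step 2 of Lemma 2 borrows an idea from directed polymers, where a partition function can fall behind its average only by localizing (Carmona and Hu 2002; Comets, Shiga and Yoshida 2003).

**Practical Relevance** Our priors are adversarial. Unlike Grünwald (2006), we make no claim for every prior with polynomial tails on a given class. The bad sample sizes in Theorem 2 are random and sparse, so that theorem does not determine the expected risk at a fixed sample size. We also leave open whether $V$ itself can be a limit.

The results do limit what can be guaranteed. Grünwald and van Ommen (2017) observed related failures in regression with heteroskedastic noise. In our setting, no form of misspecification is harmless for all sets of classifiers and priors. By (2) and Theorem 3(a), a small $\Delta$ does guarantee a small time-averaged excess risk. By the Corollary, it does not guarantee that the Bayesian classifier will eventually stay better than a coin toss.
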